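\documentclass[12pt]{article}
\usepackage{times,amssymb,amsmath,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\def\sign{\mathop{\rm sign}}
\def\nor{\mathop{\rm nor}}
\def\x{{\bf x}}
\def\X{{\bf X}}
\def\F{{\cal F}}
\def\M{{\cal M}}
\def\pc{\hat p^{\,\rm c}}
\def\pw{\hat p^{\,\rm w}}
\def\pg{\hat p^{\,\rm g}}

\begin{document}

\title{\Large \bf Optimal rates for quantile-based estimation of multiclass conditional probability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Conditional class probabilities can be recovered from the conditional quantiles of a jittered class label. For $K$ classes and quantile fits with excess risk $\delta_n^2$, Xu and Wang (2012) proved the $L_1$ rate $K\delta_n^{2\alpha/3}$, where $\alpha$ is a curvature exponent. We show that reweighting the same fits gives the rate $\delta_n^{2\alpha}$, and gives $\sqrt K\delta_n$ with no curvature condition. We then determine the best rate that any method can guarantee. If each conditional quantile is approximated to excess risk $s$ by a function class with bracketing entropy $Au^{-\gamma}$, a multiscale estimator based on gaps between quantiles has risk of order $\sqrt{Ks}+(KA/n)^{1/(2+\gamma)}$. The bound holds for all $\gamma>0$, has no logarithmic factor, and allows class probabilities to vanish. A lower bound matches it in $n$, $K$, $A$ and $s$ whenever $A$ is at least of order $\log K$.
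\end{abstract}

\section{Introduction}

Conditional class probabilities tell the user of a classifier how far each prediction can be trusted, and they are needed whenever errors have unequal costs. Let $(\X_i,Y_i)$, $i=1,\ldots,n$, be independent copies of $(\X,Y)$, with $Y\in\{1,\ldots,K\}$ and $K\ge2$. The target is $p=(p_1,\ldots,p_K)$, where $p_k(\x)=P(Y=k|\X=\x)$, and the error of an estimate is measured by
$$
\|\hat p-p\|_1=\sum_{k=1}^K E_{\X}|\hat p_k(\X)-p_k(\X)|.
$$

One family of model-free methods locates $p_k(\x)$ by solving a series of weighted problems. Wang, Shen and Liu (2008) use weighted large-margin classifiers for two classes. Wu, Zhang and Liu (2010) treat several classes, at a cost exponential in $K$. Wang, Zhang and Wu (2019) and Zeng and Zhang (2022) lower the cost to quadratic and linear in $K$, and the latter paper states consistency without a rate. The closest work is Xu and Wang (2012), who jitter the label as in Machado and Santos Silva (2005), fit quantile regressions on a grid of mesh $1/m$, and record the range of levels that falls in each class. Their main theorem bounds the error by $4K/m+2Km^2a_1^{-1}\delta_n^{2\alpha}$, where $\delta_n^2$ is the excess risk of one fit and $a_1,\alpha$ describe the curvature of the risk. The resulting rate is $K\delta_n^{2\alpha/3}$.

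Sharper rates are known when the assumptions concern $p$ itself. Gy\"orfi and Kohler (2007) and Li, Neykov and Balakrishnan (2022) study the $L_1$ error under smoothness of the conditional distribution. Bos and Schmidt-Hieber (2022) and Wen, Betken and Hang (2025) analyze cross-entropy fits by neural networks and kernels. For general well-specified models, Bilodeau, Foster and Roy (2023) determine the minimax Kullback-Leibler risk, up to logarithms, from the Hellinger entropy of the model. These results do not say what can be learned when one only knows that each conditional quantile, taken separately, is close to a class $\F$ of real functions. That is the premise of the quantile approach.

This paper improves the theorem of Xu and Wang in two steps. First, keeping their fits and their assumptions, we change the last step of the method and obtain the bound
$$
3K/m+\min\{10\sqrt K\,\delta_n,\ 12a_1^{-1}\delta_n^{2\alpha}\}.
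$$
The factor $Km^2$ is gone, the exponent is tripled, and the first term of the minimum needs no curvature. Second, and this is the main result, we find the optimal rate. If $\F$ approximates every quantile to excess risk $s$ and has bracketing entropy at most $Au^{-\gamma}$, then the rate
$$
\sqrt{Ks}+(KA/n)^{1/(2+\gamma)}
$$
is attainable with no further assumption, and cannot be improved in general. The difficulty is that rare classes are visible only on a fine grid of levels, while every added level brings one more unknown function. We resolve it by reading each probability from a grid matched to its size. The rate cannot be deduced from any Hellinger or Kullback-Leibler bound, since we prove that Hellinger estimation in the same model can be as slow as $n^{-1/(4+\gamma)}$. The optimal estimator requires an exhaustive search. The first estimator is as cheap as that of Xu and Wang on the same grid, and is optimal in $n$ when $\gamma<2$ and the class probabilities are bounded below.

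Section 2 defines the two estimators. Section 3 states the upper and lower bounds and works through an example. Section 4 is a summary, and all proofs are in the appendix.

\section{Multiclass probability estimation from conditional quantiles}

This section recalls the link between $p$ and the conditional quantiles, and gives two ways of using it.

\subsection{Weighting the fitted quantiles}

Let $\tilde Y$ be $Y$ plus an independent uniform variable on $(-0.5,0.5)$. Given $\X=\x$, it has density $p_k(\x)$ on the cell $I_k=(k-0.5,k+0.5)$. Write $F(y|\x)$ for its distribution function, $q_\tau(\x)=\inf\{y:F(y|\x)\ge\tau\}$ for its $\tau$-th quantile, and $P_k=p_1+\cdots+p_k$ with $P_0=0$. Let $\rho_\tau(u)=u(\tau-I(u<0))$ be the check loss. Since $E(\rho_\tau(\tilde Y-a)|\X=\x)$ has derivative $F(a|\x)-\tau$ in $a$, it exceeds its minimum by
\begin{equation}\label{excess}
\begin{split}
e_\tau(a|\x)&=\int_{q_\tau(\x)}^a(F(y|\x)-\tau)\,dy\\
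&=\int\big\{I(a\le y)(\tau-F(y|\x))_++I(a>y)(F(y|\x)-\tau)_+\big\}\,dy.
\end{split}
\end{equation}
The excess risk of a function $f$ is $e_\tau(f)=E\,e_\tau(f(\X)|\X)$.

For $m\ge2$ let $\tau_j=j/m$, and let $\hat f_{\tau_j}$ estimate $q_{\tau_j}$, $j=1,\ldots,m-1$. The estimator of Xu and Wang, which we call the counting estimator, is $\pc_k=\hat P_k-\hat P_{k-1}$. Here $\hat P_0=0$, $\hat P_K=1$, and otherwise $\hat P_k(\x)$ is the largest $\tau_j$ with $\hat f_{\tau_j}(\x)\le k+0.5$, or $0$ if there is none.

Counting is unstable at the ends of a cell, where an arbitrarily small change in a fit moves it to another class. But the density of $\tilde Y$ is constant on $I_k$, so any weight function supported on the cell and integrating to one has conditional mean $p_k(\x)$. We choose one that vanishes at the ends, $\kappa(u)=\frac32(1-4u^2)_+$, and define the weighted estimator
\begin{equation}\label{weighted}
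\pw(\x)=\nor(v(\x)),\qquad v_k(\x)=\frac1m\sum_{j=1}^{m-1}\kappa\big(\hat f_{\tau_j}(\x)-k\big).
\end{equation}
Here $\nor(v)=v/|v|_1$ with $|v|_1=\sum_k|v_k|$, and $\nor(0)$ is the uniform vector. Evaluating (\ref{weighted}) takes $O(m+K)$ operations. Like the rearrangement of Chernozhukov, Fern\'andez-Val and Galichon (2010), it ignores the order of the fits, so they may cross. Smoothing fitted quantiles is common in practice (see, for example, Chapelle et al., 2026), and Nagler (2018) uses the fact that a kernel confined to a flat part of a jittered density has no bias. Our contribution concerning (\ref{weighted}) is its error bound.

\subsection{Multiscale estimation from quantile gaps}

The second estimator starts from the classical fact that a density is the reciprocal of a quantile spacing (Siddiqui, 1960; Hendricks and Koenker, 1992). Write $[t]_a^b=\min\{\max(t,a),b\}$. For $z\in\mathbb R^m$, let $g_k(z)$ be the length of the longest open subinterval of $I_k$ that contains no coordinate of $z$, and put
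$$
c_k(z)=\frac{1}{m\,[g_k(z)]_{1/16}^{1/2}}\in\Big[\frac2m,\frac{16}m\Big].
$$
An $m$-grid is a set $\{(j+\xi)/m:j=0,\ldots,m-1\}$ with $0<\xi<1$.

\begin{lemma}\label{exact}
If $\Gamma$ is an $m$-grid and $z=(q_\tau(\x))_{\tau\in\Gamma}$, then $c_k(z)=[p_k(\x)]_{2/m}^{16/m}$.
\end{lemma}

Thus $m$ quantiles reveal exactly the probabilities of order $1/m$. To cover all sizes, let $M\ge16$ be a power of two and $\M=\{16,32,\ldots,M\}$. Fix a function class $\F$ and numbers $H_m\ge1$, $m\in\M$. Take two disjoint subsamples of size $n'=\lfloor n/2\rfloor$.

{\it Step 1.} Let $d_n(f,f')^2$ be the average of $\min\{1,(f-f')^2\}$ over the covariates of the first subsample. For each $m\in\M$ choose ${\cal N}_m\subset\F$ with at most $e^{H_m}$ elements, such that $\sup_{f\in\F}\min_{f'\in{\cal N}_m}d_n(f,f')$ is within $n^{-1/2}$ of its infimum over such sets.

{\it Step 2.} Each choice of one tuple $f^{(m)}\in({\cal N}_m)^m$ for every $m\in\M$ defines a candidate $r=(r_1,\ldots,r_K)$ as follows. Say that $m$ accepts $(\x,k)$ if $c_k(f^{(m)}(\x))>4/m$. Set $r_k(\x)=c_k(f^{(m)}(\x))$ for the smallest accepting $m$, and $r_k(\x)=0$ if there is none. Let ${\cal R}$ be the finite set of candidates.

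{\it Step 3.} With $i$ running over the second subsample, put
$$
T(r,h)=\frac1{n'}\sum_i\Big\{h_{Y_i}(\X_i)-\sum_{k=1}^Kh_k(\X_i)r_k(\X_i)\Big\},\qquad
\Delta(r)=\max_{r'\in{\cal R}}|T(r,\sign(r'-r))|,
$$
where $\sign(0)=0$. Let $\hat r$ minimize $\Delta$ over ${\cal R}$. The gap estimator is $\pg=\nor(\hat r)$.

\medskip
Building nets on a separate subsample follows Rakhlin, Sridharan and Tsybakov (2017) and Bilodeau et al.\ (2023). Step 3 is a conditional form of the minimum distance rule of Yatracos (1985), as modified by Mahalanabis and \v Stefankovi\v c (2008). The new element is Step 2. The values of a candidate above $8/m$ depend only on the tuples of size at most $m$. Hence the long tuples, of which there are very many, affect only small probabilities, for which the sampling noise is also small.

\section{Statistical learning theory}

This section bounds the errors of both estimators and shows that the second bound is optimal. The letters $c,C$ denote positive constants that may change from line to line. They are universal unless a dependence is indicated. Suprema and near-minimizers over $\F$ are assumed measurable, as can be arranged when $\F$ is countable.

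\subsection{Asymptotic theory for the weighted estimator}

The first result is deterministic. For any fits, define
$$
{\cal E}=\frac1m\sum_{j=1}^{m-1}e_{\tau_j}(\hat f_{\tau_j}),\qquad
{\cal D}=\frac1m\sum_{j=1}^{m-1}\|\hat f_{\tau_j}-q_{\tau_j}\|_1.
$$

\begin{theorem}\label{transfer}
For every distribution of $(\X,Y)$, every $m\ge2$ and all fits,
$$
\|\pw-p\|_1\le\frac{3K}m+\min\big\{10\sqrt{K{\cal E}},\ 12{\cal D}\big\}.
$$
\end{theorem}

To turn this into a rate, let the fits lie in $\F$ and consider two assumptions.

{\it Assumption 1.} For each $j$, $Pr\big(e_{\tau_j}(\hat f_{\tau_j})\ge\delta_n^2\big)\le\beta_n$.

Xu and Wang obtain this for regularized kernel quantile regression from a variant of Theorem 2 of Li, Liu and Zhu (2007), with $\beta_n=3.5\exp(-a_5n(\lambda J_0)^{2-\alpha})$ in their notation. Their conditions on approximation, entropy, boundedness and $\lambda$ enter their proof only through this inequality. We assume it directly, so that any fitting method is covered.

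{\it Assumption 2.} There are $a_1>0$ and $0<\alpha\le1$ with $e_\tau(f)^\alpha\ge a_1\|f-q_\tau\|_1$ for all $f\in\F$ and $\tau\in(0,1)$.

This is their curvature condition; see Steinwart and Christmann (2011) for inequalities of this type. For functions with values in $[0.5,K+0.5]$, it holds with $\alpha=1/2$ if all $p_k$ are bounded away from zero. In this notation, Theorem 1 of Xu and Wang reads
\begin{equation}\label{old}
Pr\Big(\|\pc-p\|_1\ge\frac{4K}m+2Km^2a_1^{-1}\delta_n^{2\alpha}\Big)\le2mK\beta_n.
\end{equation}

\begin{corollary}\label{rate}
Suppose Assumption 1 holds, and let $\varrho_n=10\sqrt K\delta_n$. If Assumption 2 also holds, let $\varrho_n=\min\{10\sqrt K\delta_n,12a_1^{-1}\delta_n^{2\alpha}\}$. Then
$$
Pr\Big(\|\pw-p\|_1>\frac{3K}m+\varrho_n\Big)\le m\beta_n,\qquad
E\|\pw-p\|_1\le\frac{3K}m+\varrho_n+2m\beta_n.
$$
In particular $\|\pw-p\|_1=O_p(\varrho_n)$ if $m\ge K/\varrho_n$ and $m\beta_n\to0$.
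\end{corollary}

For all $K,m\ge2$, each term of the probability bound is smaller than its counterpart in (\ref{old}). Part of the gain is available for the counting estimator too, but not all of it.

\begin{proposition}\label{count}
(a) For all fits, $\|\pc-p\|_1\le2K\big(1/m+\min\{\sqrt{2m{\cal E}},\,m{\cal D}\}\big)$.

(b) There is a two-class problem with $p_1,p_2\ge1/4$ such that, for each $0<\delta\le1/12$, some non-crossing functions $\hat f_\tau$ satisfy $\sup_\tau e_\tau(\hat f_\tau)\le\delta^2$ and give $\|\pc-p\|_1\ge c\delta^{2/3}$ for every $m\ge2$.
\end{proposition}

For fixed $K$ and $\alpha=1/2$, the rate in (\ref{old}) is $\delta_n^{1/3}$. Proposition \ref{count} shows that the excess risks of the fits guarantee exactly $\delta_n^{2/3}$ for counting, while Corollary \ref{rate} gives $\delta_n$ for weighting.

\subsection{The optimal rate}

We now drop Assumptions 1 and 2, and assume only that $\F$ approximates well and is not too large. Let $H_B(u,\F)$ be the logarithm of the smallest number of brackets $[f^l,f^u]$ with $\|f^u-f^l\|_2\le u$ that cover $\F$, the norm being taken under the law of $\X$. Truncation to $[0.5,K+0.5]$ increases neither this entropy nor any excess risk, so we take the members of $\F$ to have values in that interval.

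{\it Assumption 3.} For some $s\ge0$ and each $\tau\in(0,1)$, there is $\bar f_\tau\in\F$ with $e_\tau(\bar f_\tau)\le s$.

This is Assumption 1 of Xu and Wang. It imposes no relation among the approximants at different levels.

{\it Assumption 4.} For some $A\ge1$ and $\gamma>0$, $H_B(u,\F)\le Au^{-\gamma}$ for $0<u\le1$.

For a penalized model, $\F$ is a ball of the penalty that contains the $\bar f_\tau$. The class and the quantities $s,A,K$ may all depend on $n$.

\begin{theorem}\label{main}
Suppose Assumption 3 holds, $n\ge2$, and $H_B(\eta_m,\F)\le H_m$ for $m\in\M$. Put $w_m=\min\{1,\sqrt{K/m}\}$ and $\nu_m=n^{-1}\sum_{l\in\M,\,l\le m}lH_l$. Then
\begin{equation}\label{general}
E\|\pg-p\|_1\le C\Big\{\sqrt{Ks}+\frac KM+\sum_{m\in\M}\big(w_m\eta_m+w_m\sqrt{\nu_m}+\nu_m\big)\Big\}.
\end{equation}
Under Assumption 4, $M$ and $(H_m)$ can be chosen from $n,K,A,\gamma$ alone so that
\begin{equation}\label{poly}
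E\|\pg-p\|_1\le C\sqrt{Ks}+C_\gamma\Big(\frac{KA}n\Big)^{1/(2+\gamma)}.
\end{equation}
\end{theorem}

The estimator needs to know neither $s$ nor the law of $\X$. Both terms of (\ref{poly}) are necessary.

\begin{theorem}\label{lower}
For each $\gamma>0$ there are $A_\gamma,c_\gamma>0$ with the following property. Let $K\ge2$, $A\ge A_\gamma\log K$, and let $\X$ be uniform on $[0,1)$. There is a class $\F$ satisfying Assumption 4 such that, for all $n\ge1$ and $s\ge0$,
$$
\inf_{\hat p}\sup_pE\|\hat p-p\|_1\ge c_\gamma\min\Big\{1,\ \sqrt{Ks}+\Big(\frac{KA}n\Big)^{1/(2+\gamma)}\Big\}.
$$
The infimum is over all estimators, and the supremum is over all $p$ satisfying Assumption 3. The bound remains true if the supremum is restricted to $p$ with all $p_k\ge1/(2K)$.
\end{theorem}

For comparison, fix $K$ and $A$, and let $s=0$ and $\gamma<2$. Solving the entropy condition of Xu and Wang with entropy $Au^{-\gamma}$ gives $\delta_n\asymp n^{-1/(4-2\alpha+\alpha\gamma)}$. Their rate is then $n^{-2/(18+3\gamma)}$ for $\alpha=1/2$, and $n^{-2/(6+3\gamma)}$ in the most favorable case $\alpha=1$. Theorem \ref{main} gives the faster rate $n^{-1/(2+\gamma)}$ without any curvature. In regular problems the weighted estimator attains it as well.

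\begin{corollary}\label{erm}
Suppose Assumptions 3 and 4 hold with $\gamma<2$, and $p_k\ge p_{\min}>0$ for all $k$. Let $\hat f_\tau$ minimize $\sum_{i=1}^n\rho_\tau(\tilde Y_i-f(\X_i))$ over $\F$. Then, with $C'$ depending only on $K,A,\gamma,p_{\min}$,
$$
E\|\pw-p\|_1\le3K/m+C'\big(\sqrt s+n^{-1/(2+\gamma)}\big).
$$
\end{corollary}

When $\F$ is convex, this requires only $m-1$ convex programs.

A common route to an $L_1$ bound passes through the squared Hellinger distance $h^2(\hat p,p)=E_\X\sum_k(\sqrt{\hat p_k}-\sqrt{p_k})^2$, or through the Kullback-Leibler loss, which is at least as large. Bilodeau et al.\ (2023) note for Lipschitz class probabilities that this route can lose. It loses in the present model too.

\begin{proposition}\label{hell}
Let $K=4$, $\gamma>0$, and let $\X$ be uniform on $[0,1)$. There is a class $\F$ satisfying Assumption 4, with $A$ depending only on $\gamma$, such that for all $n\ge1$
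$$
\inf_{\hat p}\sup_p\big(E\,h^2(\hat p,p)\big)^{1/2}\ge c_\gamma n^{-1/(4+\gamma)},
$$
where the supremum is over all $p$ whose conditional quantiles belong to $\F$.
\end{proposition}

\subsection{A theoretic example}

Xu and Wang consider three classes with $X$ uniform on $(0,3)$, where $p_k(x)$ equals $0.8$ on $[k-1,k)$ and $0.1$ elsewhere. Here $\alpha=1/2$. For Gaussian kernel fits they report $\delta_n^2\asymp(n^{-1}\log^2n)^{2/3}$ and deduce the rate $n^{-1/9}(\log n)^{2/9}$. From the same $\delta_n$, Corollary \ref{rate} would give $n^{-1/3}(\log n)^{2/3}$. That value of $\delta_n$ treats the kernel norms of the approximants as bounded, although $q_\tau$ has jumps. We therefore repeat the comparison with a class that contains the quantiles.

Let $\F$ consist of the nondecreasing functions from $(0,3)$ to $[0.5,3.5]$. On the three unit intervals, $(P_1,P_2)$ equals $(0.8,0.9)$, $(0.1,0.9)$ and $(0.1,0.2)$. Both coordinates are nonincreasing, so $q_\tau\in\F$ and $s=0$. Moreover $H_B(u,\F)\le C/u$ (van der Vaart and Wellner, 1996, Theorem 2.7.5), so $\gamma=1$. The rate obtained from the theorem of Xu and Wang is $n^{-2/21}$, whereas Corollary \ref{erm} gives $n^{-1/3}$ once $m\ge n^{1/3}$. Theorem \ref{main} gives $n^{-1/3}$ uniformly over all $p$ with nonincreasing $P_1$ and $P_2$. This includes $p(x)=(1-x/3,0,x/3)$, where the density of $\tilde Y$ vanishes on a whole cell.

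\section{Summary}

Smooth weights within each cell turn the fits of Xu and Wang (2012) into a probability estimator with rate $\delta_n^{2\alpha}$ in place of $K\delta_n^{2\alpha/3}$. Under approximation and entropy conditions alone, the optimal rate is $\sqrt{Ks}+(KA/n)^{1/(2+\gamma)}$, and it is attained by reading probabilities of different sizes from different grids. Optimality refers to the worst class with the given entropy; particular classes may allow faster rates. We do not know whether a computationally efficient method attains this rate when $K$ grows or class probabilities vanish, and we have not studied the estimators numerically.

\section*{Appendix: technical proofs}

We omit $\x$ when it is fixed. For a nonnegative vector $v\ne0$ we have $|\nor(v)-v|_1=|1-|v|_1|\le|v-p|_1$. Hence, for all nonnegative $v$, including $v=0$,
\begin{equation}\label{norm}
|\nor(v)-p|_1\le2\min\{1,|v-p|_1\}.
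\end{equation}

\noindent{\bf Proof of Lemma \ref{exact}.} If $p_k=0$, no quantile lies in $I_k$, so $g_k=1$ and $c_k=2/m$. Otherwise $q_\tau\in I_k$ exactly when $P_{k-1}<\tau<P_k$, and then $q_\tau=k-0.5+(\tau-P_{k-1})/p_k$. So the coordinates of $z$ in $I_k$ are the points in $I_k$ of a lattice with mesh $t=1/(mp_k)$. If the closed cell contains two lattice points, as it must when $t\le1/2$, then $g_k=t$. If not, both $t$ and $g_k$ are at least $1/2$. In either case $[g_k]_{1/16}^{1/2}=[t]_{1/16}^{1/2}$. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{transfer} and Corollary \ref{rate}.} Fix $\x$. Let $N(y)=\#\{j:\hat f_{\tau_j}\le y\}$ and $G(y)=(N(y)+1/2)/m$. We have $\kappa(a-k)=-\int I(a\le y)\kappa'(y-k)dy$, $\int\kappa'=0$, and $p_k=E(\kappa(\tilde Y-k)|\x)$. Therefore
\begin{equation}\label{parts}
v_k-p_k=-\int_{I_k}(G(y)-F(y))\kappa'(y-k)\,dy.
\end{equation}
Note that $\int|\kappa'|=3$, $\int\kappa'^2=12$ and $|\kappa'|\le6$.

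Let $G^*$ be formed like $G$ from the true quantiles. Since $q_{\tau_j}\le y$ exactly when $j\le mF(y)$, we have $|G^*-F|\le1/(2m)$. Also $\int|G-G^*|\le m^{-1}\sum_j|\hat f_{\tau_j}-q_{\tau_j}|$. By (\ref{parts}),
\begin{equation}\label{b1}
|v-p|_1\le\frac{3K}{2m}+\frac6m\sum_j|\hat f_{\tau_j}-q_{\tau_j}|.
\end{equation}

The other bound uses a discrete form of the identity between integrated check loss and the continuous ranked probability score (see Gneiting and Ranjan, 2011). Let $\psi(y)$ be $m^{-1}$ times the sum over $j$ of the last integrand in (\ref{excess}), taken at $\tau=\tau_j$ and $a=\hat f_{\tau_j}$. Put $t=mF(y)\in[0,m]$ and $N=N(y)$. There are $N$ indices with $\hat f_{\tau_j}\le y$ and $m-1-N$ others. As $(j-t)_+$ increases and $(t-j)_+$ decreases in $j$,
$$
m^2\psi(y)\ge\sum_{j=1}^N(j-t)_++\sum_{j=N+1}^{m-1}(t-j)_+\ge\tfrac12(N-t)_+^2+\tfrac12(t-N-1)_+^2.
$$
The second inequality compares the sums with integrals over $[0,N]$ and $[N+1,m]$. Thus $|G-F|\le1/(2m)+\sqrt{2\psi}$. By (\ref{parts}) and the Cauchy-Schwarz inequality,
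\begin{equation}\label{b2}
|v-p|_1\le\frac{3K}{2m}+\Big(\frac{24K}m\sum_je_{\tau_j}(\hat f_{\tau_j}(\x)|\x)\Big)^{1/2}.
\end{equation}
Integrate (\ref{b1}) and (\ref{b2}) over $\x$, and use Jensen's inequality, (\ref{norm}) and $2\sqrt{24}<10$. This proves the theorem.

Under Assumption 1, all $m-1$ excess risks are below $\delta_n^2$ outside an event of probability at most $m\beta_n$. Then ${\cal E}\le\delta_n^2$, and under Assumption 2 also ${\cal D}\le a_1^{-1}\delta_n^{2\alpha}$. Since the error never exceeds $2$, the corollary follows. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Proposition \ref{count}.} (a) Fix $\x$ and $1\le k<K$, and let $\hat P_k=j/m$. If $j\ge1$ then $F(\hat f_{\tau_j})\le P_k$, and if $j\le m-2$ then $F(\hat f_{\tau_{j+1}})\ge P_k$. Hence
$$
|\hat P_k-P_k|\le1/m+\max_i|F(\hat f_{\tau_i})-\tau_i|.
$$
Since $0\le F'\le1$, we have $|F(a)-\tau|\le|a-q_\tau|$ and $(F(a)-\tau)^2=2\int_{q_\tau}^a(F-\tau)F'\le2e_\tau(a|\x)$. So the maximum has mean at most $\min\{m{\cal D},\sqrt{2m{\cal E}}\}$. Finally $|\pc-p|_1\le2\sum_k|\hat P_k-P_k|$.

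(b) Let $X$ be uniform on $(1/4,3/4)$ and $p_1(x)=x$. Define $t\le1/8$ by $4t^3=\delta^2$. Put $\hat f_\tau(x)=1.5$ if $x<\tau\le x+t$, and $\hat f_\tau(x)=q_\tau(x)$ otherwise. The first case has probability at most $2t$, and there $e_\tau(1.5|x)=(\tau-x)^2/(2(1-x))\le2t^2$. So $e_\tau(\hat f_\tau)\le\delta^2$. If $m\ge2/t$, then $\hat P_1(x)-x\ge t-1/m\ge t/2$. If $m<2/t$, then $E|\hat P_1(X)-X|\ge c/m\ge ct/2$, because $\hat P_1$ is a multiple of $1/m$. \hfill$\Box$

\bigskip
The proof of Theorem \ref{main} needs three lemmas. The first shows that $c_k$ is stable. Let $e_{\tau,k}(a|\x)$ be the last integral in (\ref{excess}) restricted to $I_k$, so that $\sum_ke_{\tau,k}\le e_\tau$.

\begin{lemma}\label{stable}
(a) For $z,z'\in\mathbb R^m$,
$$
\sum_{k=1}^K|c_k(z)-c_k(z')|\le Cw_m\Big(\frac1m\sum_j\min\{1,(z_j-z'_j)^2\}\Big)^{1/2}.
$$
(b) Fix $\x$, $k$, an $m$-grid $\Gamma$ and $z=(z_\tau)_{\tau\in\Gamma}$. Put $B=m^{-1}\sum_{\tau\in\Gamma}e_{\tau,k}(z_\tau|\x)$. Then $\big|c_k(z)-[p_k]_{2/m}^{16/m}\big|$ is at most $C\sqrt B$ if $mp_k\ge1/2$, and at most $CmB$ if $mp_k<1/2$.
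\end{lemma}

\noindent{\bf Proof.} (a) Let $\pi_k$ be the projection onto the closure of $I_k$. Let $t_k$ be the maximum of $|\pi_kz_j-\pi_kz'_j|$ over those $j$ with $z_j\in I_k$ or $z'_j\in I_k$, and $t_k=0$ if there are none. If $(a,b)\subset I_k$ contains no coordinate of $z$, then $(a+t_k,b-t_k)$ contains none of $z'$. By symmetry $|g_k(z)-g_k(z')|\le2t_k$. The map $g\mapsto1/[g]_{1/16}^{1/2}$ is $256$-Lipschitz, so
\begin{equation}\label{lip}
|c_k(z)-c_k(z')|\le512\,t_k/m.
\end{equation}
Each $j$ enters the definition of at most two of the $t_k$. So at most $\min(K,2m)$ of them are nonzero, and $\sum_kt_k^2\le2\sum_j\min\{1,(z_j-z_j')^2\}$. The Cauchy-Schwarz inequality gives (a).

(b) Between $\pi_kz_\tau$ and $\pi_kq_\tau$, the integrand in (\ref{excess}) is nonnegative and linear with slope $\pm p_k$. Thus $e_{\tau,k}(z_\tau|\x)\ge p_k(\pi_kz_\tau-\pi_kq_\tau)^2/2$. If $mp_k\ge1/2$ and $z'=(q_\tau)_{\tau\in\Gamma}$, this gives $t_k^2\le2mB/p_k\le4m^2B$. The first claim follows from (\ref{lip}) and Lemma \ref{exact}.

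Now let $mp_k<1/2$, so that $[p_k]_{2/m}^{16/m}=2/m$. The difference is zero unless $g_k(z)=1/2-\omega$ with $\omega>0$, and then it is at most $256\omega/m$. Each of the intervals $(k-0.5+\omega/2,\,k)$ and $(k,\,k+0.5-\omega/2)$ is longer than $g_k(z)$, so each contains a coordinate of $z$. The two corresponding levels differ by at least $1/m$, while $[P_{k-1},P_k]$ is shorter than $1/(2m)$. One of these levels, say $\tau$, is therefore at distance at least $1/(4m)$ from $[P_{k-1},P_k]$. The integrand in (\ref{excess}) is then at least $1/(4m)$ between $z_\tau$ and one end of $I_k$, an interval of length at least $\omega/2$. Hence $mB\ge\omega/(8m)$, which proves the second claim. \hfill$\Box$

\bigskip
Let $d(f,f')^2=E\min\{1,(f(\X)-f'(\X))^2\}$ and $\zeta_m=\sup_{f\in\F}\min_{f'\in{\cal N}_m}d(f,f')$. Both $d$ and $d_n$ satisfy the triangle inequality.

\begin{lemma}\label{approx}
Under Assumption 3,
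$$
\min_{r\in{\cal R}}\|r-p\|_1\le\frac{8K}M+C\sqrt{Ks}+C\sum_{m\in\M}w_m\zeta_m.
$$
\end{lemma}

\noindent{\bf Proof.} Take any candidate and fix $\x,k$. Write $c_{m,k}=c_k(f^{(m)}(\x))$ and $c^*_{m,k}=[p_k]_{2/m}^{16/m}$. We first show that
\begin{equation}\label{cases}
|r_k-p_k|\le\frac8M+2\sum_{m\in\M:\,mp_k\le16}|c_{m,k}-c^*_{m,k}|.
\end{equation}

{\it Case 1.} The smallest accepting $m$ has $2\le mp_k\le16$. Then $|r_k-p_k|=|c_{m,k}-c^*_{m,k}|$.

{\it Case 2.} The smallest accepting $m$ has $mp_k<2$. Then $p_k<c^*_{m,k}=2/m<c_{m,k}/2$, so $|r_k-p_k|\le c_{m,k}\le2(c_{m,k}-c^*_{m,k})$.

{\it Case 3.} No $m$ with $mp_k\le16$ accepts. Then either $r_k=0$, or $r_k\le16/m<p_k$ for the smallest accepting $m$. So $|r_k-p_k|\le p_k$, which suffices if $p_k\le8/M$. Otherwise let $l$ be the smallest element of $\M$ with $lp_k>8$. Then $lp_k\le16$, so $l$ does not accept. Thus $c_{l,k}\le4/l<p_k/2$ while $c^*_{l,k}=p_k$, and $p_k\le2|c_{l,k}-c^*_{l,k}|$.

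We now construct a random candidate. For each $m\in\M$, the set $\Lambda=\{(i-1/2)/M:i=1,\ldots,M\}$ is a disjoint union of $M/m$ $m$-grids. Choose one of them, $\Gamma_m$, uniformly at random, and write $E_\Gamma$ for expectation over these choices. Let $\bar f^{(m)}=(\bar f_\tau)_{\tau\in\Gamma_m}$ and $\bar c_{m,k}=c_k(\bar f^{(m)}(\x))$. Obtain $f^{(m)}$ by replacing each coordinate of $\bar f^{(m)}$ by a $d$-nearest element of ${\cal N}_m$. By Lemma \ref{stable}(a) and Jensen's inequality,
\begin{equation}\label{netpart}
E_\X\sum_k|c_{m,k}-\bar c_{m,k}|\le Cw_m\zeta_m.
\end{equation}

Put $B_k(\x)=M^{-1}\sum_{\tau\in\Lambda}e_{\tau,k}(\bar f_\tau(\x)|\x)$. For every $m$, this is the $E_\Gamma$-mean of the quantity $B$ in Lemma \ref{stable}(b) with $z=\bar f^{(m)}(\x)$. At most six elements of $\M$ satisfy $1/2\le mp_k\le16$, and for them $E_\Gamma|\bar c_{m,k}-c^*_{m,k}|\le C\sqrt{B_k}$. If $mp_k<1/2$, the same mean is at most $\min\{14/m,CmB_k\}$. Summing these minima over powers of two gives two geometric series, split at $m=B_k^{-1/2}$, with total at most $C\sqrt{B_k}$. Since $E_\X\sum_kB_k(\X)\le s$,
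\begin{equation}\label{biaspart}
E_\Gamma E_\X\sum_k\sum_{m:\,mp_k\le16}|\bar c_{m,k}-c^*_{m,k}|\le CE_\X\sum_k\sqrt{B_k(\X)}\le C\sqrt{Ks}.
\end{equation}
By (\ref{cases})--(\ref{biaspart}), $E_\Gamma\|r-p\|_1$ obeys the stated bound, and hence so does some candidate. \hfill$\Box$

\bigskip
We use the following standard inequality twice. Let $\mathbb P_n$ denote the average over $n'$ independent covariates, and $\mathbb P$ the expectation. For a finite family ${\cal G}$ of $[0,1]$-valued functions,
\begin{equation}\label{root}
V({\cal G})=\max_{g\in{\cal G}}\big|\sqrt{\mathbb P_ng}-\sqrt{\mathbb Pg}\big|\quad\mbox{satisfies}\quad EV({\cal G})^2\le\frac{1+\log(2|{\cal G}|)}{n'}.
\end{equation}
Indeed, Theorem 1 of Hoeffding (1963) bounds the probability that $\mathbb P_ng$ lies beyond $a$, on either side of $\mu=\mathbb Pg$, by $\exp(-n'{\rm kl}(a,\mu))$. The Bernoulli divergence satisfies ${\rm kl}(a,\mu)\ge(\sqrt a-\sqrt\mu)^2$. So $Pr(V({\cal G})^2>t)\le2|{\cal G}|e^{-n't}$, and integration gives (\ref{root}).

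\begin{lemma}\label{net}
If $H_B(\eta_m,\F)\le H_m$, then $E\zeta_m\le5\eta_m+C\sqrt{H_m/n}$.
\end{lemma}

\noindent{\bf Proof.} Cover $\F$ by at most $e^{H_m}$ brackets $[f_a^l,f_a^u]$ of size at most $\eta_m$, and fix $f_a\in\F$ in each. Let ${\cal G}$ consist of the functions $\min\{1,(f_a^u-f_a^l)^2\}$ and $\min\{1,(f_a-f_b)^2\}$. With $V=V({\cal G})$ computed on the first subsample, (\ref{root}) gives $EV\le C\sqrt{H_m/n}$. If $f$ lies in bracket $a$, then $d(f,f_a)\le\eta_m$ and $d_n(f,f_a)\le\eta_m+V$. By Step 1, some $f'\in{\cal N}_m$ therefore has $d_n(f,f')\le\eta_m+V+n^{-1/2}$. If $f'$ lies in bracket $b$, then
$$
d(f,f')\le2\eta_m+V+d_n(f_a,f_b)\le4\eta_m+3V+d_n(f,f')\le5\eta_m+4V+n^{-1/2}.
$$
Take the supremum over $f$, and then the expectation. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{main}.} Condition on the first subsample, so that ${\cal R}$ is fixed, and let $r^*$ minimize $\|r-p\|_1$ over ${\cal R}$. Write $\|v\|_n=\mathbb P_n|v|_1$ for the empirical norm on the second subsample, and put
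$$
Z=\max_{r\in{\cal R}}|T(p,\sign(r-r^*))|.
$$
With $h=\sign(\hat r-r^*)$,
$$
\|\hat r-r^*\|_n=T(r^*,h)-T(\hat r,h)\le\Delta(r^*)+\Delta(\hat r)\le2\Delta(r^*)\le2Z+2\|r^*-p\|_n.
$$
Hence
\begin{equation}\label{md}
\|\hat r-p\|_n\le3\|r^*-p\|_n+2Z.
\end{equation}

To bound $Z$, partition the pairs $(\x,k)$ into the sets
$$
S_m=\{8/m<r_k^*(\x)\le16/m\}\ \ (m\in\M,\ m<M),\qquad S_M=\{r_k^*(\x)\le16/M\}.
$$
For any candidate $r$, the function $\max(r,8/m)$ is determined by the tuples $f^{(l)}$ with $l\le m$. To see this, note that if one of these $l$ accepts $(\x,k)$, they determine $r_k(\x)$, and otherwise $r_k(\x)\le16/(2m)$. For $m<M$, we have $\sign(r-r^*)=\sign(\max(r,8/m)-r^*)$ on $S_m$. So, as $r$ varies, $I_{S_m}\sign(r-r^*)$ runs through at most $\prod_{l\le m}e^{lH_l}=e^{n\nu_m}$ functions. This also holds for $m=M$, since $|{\cal R}|\le e^{n\nu_M}$.

Now condition also on the covariates of the second subsample. For each such function $h$, $T(p,h)$ is an average of $n'$ independent centered variables bounded by $2$. Put $b_m=\|I_{S_m}(p-r^*)\|_n$. The average variance of these variables is at most
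$$
\|I_{S_m}p\|_n\le\min\{1,16K/m+b_m\}\le16w_m^2+b_m.
$$
By Bernstein's inequality and a union bound, the largest in absolute value of $N$ such averages, each with average variance at most $\sigma^2$, has mean at most $C\{\sigma\sqrt{\log(2N)/n'}+\log(2N)/n'\}$. Since $T(p,\cdot)$ is linear, $n\nu_m\ge16$ and $n'\ge n/3$, the conditional mean of $Z$ is at most
$$
C\sum_m\Big\{\sqrt{(16w_m^2+b_m)\nu_m}+\nu_m\Big\}\le C\sum_m\big(w_m\sqrt{\nu_m}+\nu_m+b_m\big).
$$
The sets $S_m$ form a partition, so $\sum_mb_m=\|r^*-p\|_n$, whose mean is $\|r^*-p\|_1$. By (\ref{md}), given the first subsample,
$$
E\|\hat r-p\|_n\le C\|r^*-p\|_1+C\sum_m(w_m\sqrt{\nu_m}+\nu_m).
$$

Next apply (\ref{root}) to the family ${\cal G}$ of functions $\ell_r=\min\{1,|r-p|_1\}$, $r\in{\cal R}$. By (\ref{norm}),
$$
\|\pg-p\|_1\le2\,\mathbb P\ell_{\hat r}\le4\|\hat r-p\|_n+4V({\cal G})^2,\qquad EV({\cal G})^2\le C\nu_M.
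$$
Average over the first subsample, and use Lemmas \ref{approx} and \ref{net} with $H_m/n\le\nu_m$. This proves (\ref{general}).

For (\ref{poly}), put $\epsilon=(KA/n)^{1/(2+\gamma)}$. If $\epsilon>1/8$ there is nothing to prove, as the error is at most $2$. Otherwise let $M\ge16$ be the largest power of two not exceeding $K/\epsilon$, so that $K/M\le2\epsilon$. Take $\eta_m=(m/K)^{1/(2+\gamma)}\epsilon$ and $H_m=A\eta_m^{-\gamma}$. Then $\eta_m\le\sqrt\epsilon<1$, $H_m\ge1$ and $mH_m/n=\eta_m^2$. The $\eta_m$ grow geometrically along $\M$, so $\nu_m\le C_\gamma\eta_m^2$ and $\sum_m\nu_m\le C_\gamma\eta_M^2\le C_\gamma\epsilon$. Finally, since $0<1/(2+\gamma)<1/2$,
$$
\sum_{m\in\M}w_m\eta_m=\epsilon\sum_{m\in\M,\,m\le K}\Big(\frac mK\Big)^{\frac1{2+\gamma}}+\epsilon\sum_{m\in\M,\,m>K}\Big(\frac mK\Big)^{\frac1{2+\gamma}-\frac12}\le C_\gamma\epsilon.
$$
Substitution into (\ref{general}) gives (\ref{poly}). \hfill$\Box$

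\bigskip
\noindent{\bf Proof of Corollary \ref{erm}.} This is the usual peeling argument, and here constants may depend on $K,A,\gamma,p_{\min}$. Fix $\tau$ and put $\delta=\sqrt s+n^{-1/(2+\gamma)}$. By (\ref{excess}), $p_{\min}\|f-q_\tau\|_2^2/2\le e_\tau(f)\le K$ on $\F$. For $4\delta\le t\le2\sqrt K$, consider the functions $\rho_\tau(y-f(\x))-\rho_\tau(y-\bar f_\tau(\x))$ with $f\in\F$ and $e_\tau(f)\le t^2$. They are bounded by $K$ and have $L_2$ norm less than $Ct$. Their bracketing integral $J=\int_0^{Ct}(1+H_B(u))^{1/2}du$ is at most $Ct^{1-\gamma/2}$, because $\rho_\tau$ is $1$-Lipschitz. By Lemma 3.4.2 of van der Vaart and Wellner (1996), the supremum over these functions of the absolute difference between sample mean and expectation has mean at most
$$
C\Big(\frac J{\sqrt n}+\frac{J^2}{t^2n}\Big)\le Ct^2(\delta/t)^{1+\gamma/2}.
$$
If $t^2/4<e_\tau(\hat f_\tau)\le t^2$, that supremum is at least $t^2/4-s\ge t^2/8$. This event thus has probability at most $C(\delta/t)^{1+\gamma/2}$. Summing over $t=4\delta,8\delta,\ldots$ gives $E\sqrt{e_\tau(\hat f_\tau)}\le C\delta$. So $E{\cal D}\le C\delta$, and Theorem \ref{transfer} applies. \hfill$\Box$

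\bigskip
The lower bounds use Assouad's method (Tsybakov, 2009, Chapter 2) in the following form. Let models be indexed by $\sigma\in\{-1,1\}^N$, and suppose that changing one sign changes the law of the sample by at most $1/2$ in total variation. Suppose the loss is at least $\sum_{v=1}^NL_v(\hat p,\sigma_v)$, where $L_v\ge0$ and $L_v(\cdot,1)+L_v(\cdot,-1)\ge\ell$. Then the maximal risk is at least $N\ell/4$. Indeed, the means of $L_v$ under two models that differ only in $\sigma_v$ sum to at least $\ell/2$, and one averages over $\sigma$.

\bigskip
\noindent{\bf Proof of Theorem \ref{lower}.} For $0<\theta\le1/4$, split $[0,1)$ into $D$ equal intervals. Given signs $\sigma_{ai}$, with $a\le D$ and $i\le\lfloor K/2\rfloor$, define on the $a$-th interval
$$
p_{2i-1}=(1+\theta\sigma_{ai})/K,\qquad p_{2i}=(1-\theta\sigma_{ai})/K,
$$
and $p_K=1/K$ if $K$ is odd. All probabilities lie in $[1/(2K),2/K]$. Changing one sign gives a $\chi^2$ divergence of at most $16\theta^2/(KD)$ for one observation. By Pinsker's inequality, the total variation condition holds if $32n\theta^2\le KD$. Taking $N=D\lfloor K/2\rfloor$ and $\ell=4\theta/(KD)$, we obtain
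\begin{equation}\label{cube}
\inf_{\hat p}\max_\sigma E\|\hat p-p\|_1\ge\theta/3\qquad\mbox{if }32n\theta^2\le KD.
\end{equation}
The quantiles of these models have three properties.
\begin{itemize}
\item[(i)] $|q_\tau-(K\tau+0.5)|\le\theta$, since $|F(y)-(y-0.5)/K|\le\theta/K$ on $[0.5,K+0.5]$.
\item[(ii)] $q_\tau$ is $2K$-Lipschitz in $\tau$.
\item[(iii)] For fixed $\tau$, at most $2^D$ functions $q_\tau$ arise as $\sigma$ varies. This is because $P_{2i}=2i/K$, so $q_\tau$ involves the signs of at most one pair $i$.
\end{itemize}

Let $\F$ consist of the constants in $[0.5,K+0.5]$ and all quantile functions of the models with $\theta\in\{1/4,1/8,\ldots\}$ and $D=D_\theta=\lfloor\frac A2(4\theta)^{-\gamma}\rfloor$. We take $A_\gamma$ large enough that $A\ge2$, so that $D_\theta\ge\frac A4(4\theta)^{-\gamma}$. Fix $0<u\le1$. By (i), the constants and all families with $4\theta\le u$ are covered by at most $3K/u$ constant brackets of width $u$. At most $2/u$ values of $\theta$ remain. By (ii) and (iii), each of these families is covered by at most $(3K/u)2^{D_\theta}$ brackets of width $u$, and $D_\theta\le Au^{-\gamma}/2$. Thus
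$$
H_B(u,\F)\le\log(9K/u^2)+Au^{-\gamma}/2\le Au^{-\gamma},
$$
if $A_\gamma$ is large enough.

The models used to define $\F$ satisfy Assumption 3 for every $s\ge0$. The largest dyadic $\theta\le1/4$ with $32n\theta^2\le KD_\theta$ is at least $c_\gamma\min\{1,(KA/n)^{1/(2+\gamma)}\}$, and (\ref{cube}) gives a lower bound of this order.

For $s>0$, take instead $\theta=\min\{1/4,\sqrt{Ks}\}$ and $D=n$. By (i) and (\ref{excess}), the constant $K\tau+0.5\in\F$ has excess risk at most $\theta^2/K\le s$. So these models also satisfy Assumption 3, and (\ref{cube}) gives the lower bound $\theta/3$. The larger of the two bounds proves the theorem. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Proposition \ref{hell}.} Let $A\ge2$, $\theta\in\{2^{-6},2^{-7},\ldots\}$ and $D=D_\theta=\lfloor\frac A2(60\theta)^{-\gamma/2}\rfloor$. Split $[0,1)$ into the blocks $[(b-1)\theta,b\theta)$, $b=1,\ldots,1/\theta$, and split each block into $D$ equal intervals. On the $a$-th interval of block $b$, put
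$$
p=\Big((b-1)\theta,\ \ \theta\,\frac{1+\sigma_{ab}}2,\ \ \theta\,\frac{1-\sigma_{ab}}2,\ \ 1-b\theta\Big).
$$
Changing one sign changes the law of the sample by at most $n\theta^2/D$ in total variation. For the loss $h^2$ we may take $N=D/\theta$ and $\ell=\theta^2/D$. So the risk is at least $\theta/4$ whenever $2n\theta^2\le D_\theta$. The largest such $\theta$ is at least $c_\gamma n^{-2/(4+\gamma)}$.

It remains to bound the entropy of the class $\F$ of all quantile functions of all these models. Let $q^0_\tau$ be the quantiles for $p^0(x)=(x,0,0,1-x)$, extended by $0.5$ for $\tau\le0$ and by $4.5$ for $\tau\ge1$. For $t>0$, the difference $q^0_{\tau+t}(x)-q^0_\tau(x)$ is at most $4$ if $\tau\le x\le\tau+t$, at most $\min(1,t/x)$ if $x>\tau+t$, and at most $\min(1,t/(1-x))$ if $x<\tau$. Hence $\|q^0_{\tau+t}-q^0_\tau\|_2^2\le20t$. The distribution functions for $p$ and $p^0$ differ by at most $\theta$, so $q^0_{\tau-\theta}\le q_\tau\le q^0_{\tau+\theta}$.

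Fix $0<u\le1$ and let $t=u^2/60$. The brackets $[q^0_{(i-1)t},q^0_{(i+2)t}]$, $0\le i\le1/t$, have size at most $u$ and cover all families with $\theta\le t$. At most $C/u^2$ values $\theta>t$ remain, and for them $D_\theta\le Au^{-\gamma}/2$. The function $q_\tau$ depends only on the signs of the block $b$ with $(b-1)\theta<\tau\le b\theta$. It is therefore also the $\tau$-th quantile of one of the $2^{D_\theta}$ models that use the same signs in every block. For a single model, the quantile functions increase pointwise in $\tau$ and take values in an interval of length $4$. Group them by the value of $Eq_\tau(X)$ into $\lceil16/u^2\rceil$ ranges of length at most $u^2/4$. The infimum and supremum of each group form a bracket with squared size at most $4\cdot u^2/4$. Altogether
$$
H_B(u,\F)\le\log(C/u^4)+Au^{-\gamma}/2\le Au^{-\gamma},
$$
once $A$ is large enough in terms of $\gamma$. \hfill$\Box$

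\section*{References}
\begin{description}\small\setlength{\itemsep}{0pt}
\item Bilodeau, B., Foster, D. J. and Roy, D. M. (2023). Minimax rates for conditional density estimation via empirical entropy. {\it Ann. Statist.} {\bf 51}. arXiv:2109.10461.
\item Bos, T. and Schmidt-Hieber, J. (2022). Convergence rates of deep ReLU networks for multiclass classification. {\it Electron. J. Stat.} {\bf 16}.
\item Chapelle, R., Vayatis, N., Falissard, B. and Sedki, M. (2026). Parallel gradient boosting for flexible estimation of conditional distributions. arXiv:2607.13550.
\item Chernozhukov, V., Fern\'andez-Val, I. and Galichon, A. (2010). Quantile and probability curves without crossing. {\it Econometrica} {\bf 78}.
\item Gneiting, T. and Ranjan, R. (2011). Comparing density forecasts using threshold- and quantile-weighted scoring rules. {\it J. Bus. Econom. Statist.} {\bf 29}.
\item Gy\"orfi, L. and Kohler, M. (2007). Nonparametric estimation of conditional distributions. {\it IEEE Trans. Inform. Theory} {\bf 53}.
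\item Hendricks, W. and Koenker, R. (1992). Hierarchical spline models for conditional quantiles and the demand for electricity. {\it J. Amer. Statist. Assoc.} {\bf 87}.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. {\it J. Amer. Statist. Assoc.} {\bf 58}.
\item Li, M., Neykov, M. and Balakrishnan, S. (2022). Minimax optimal conditional density estimation under total variation smoothness. {\it Electron. J. Stat.} {\bf 16}. arXiv:2103.07095.
\item Li, Y., Liu, Y. and Zhu, J. (2007). Quantile regression in reproducing kernel Hilbert spaces. {\it J. Amer. Statist. Assoc.} {\bf 102}.
\item Machado, J. A. F. and Santos Silva, J. M. C. (2005). Quantiles for counts. {\it J. Amer. Statist. Assoc.} {\bf 100}.
\item Mahalanabis, S. and \v Stefankovi\v c, D. (2008). Density estimation in linear time. {\it Conference on Learning Theory}. arXiv:0712.2869.
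\item Nagler, T. (2018). Asymptotic analysis of the jittering kernel density estimator. {\it Math. Methods Statist.} {\bf 27}. arXiv:1705.05431.
\item Rakhlin, A., Sridharan, K. and Tsybakov, A. B. (2017). Empirical entropy, minimax regret and minimax risk. {\it Bernoulli} {\bf 23}.
\item Siddiqui, M. M. (1960). Distribution of quantiles in samples from a bivariate population. {\it J. Res. Nat. Bur. Standards} {\bf 64B}.
\item Steinwart, I. and Christmann, A. (2011). Estimating conditional quantiles with the help of the pinball loss. {\it Bernoulli} {\bf 17}.
\item Tsybakov, A. B. (2009). {\it Introduction to Nonparametric Estimation}. Springer.
\item van der Vaart, A. W. and Wellner, J. A. (1996). {\it Weak Convergence and Empirical Processes}. Springer.
\item Wang, J., Shen, X. and Liu, Y. (2008). Probability estimation for large-margin classifiers. {\it Biometrika} {\bf 95}.
\item Wang, X., Zhang, H. H. and Wu, Y. (2019). Multiclass probability estimation with support vector machines. {\it J. Comput. Graph. Statist.} {\bf 28}.
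\item Wen, H., Betken, A. and Hang, H. (2025). Optimal learning of kernel logistic regression for complex classification scenarios. {\it International Conference on Learning Representations}.
\item Wu, Y., Zhang, H. H. and Liu, Y. (2010). Robust model-free multiclass probability estimation. {\it J. Amer. Statist. Assoc.} {\bf 105}.
\item Xu, T. and Wang, J. (2012). An efficient model-free estimation of multiclass conditional probability. arXiv:1209.4951.
\item Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. {\it Ann. Statist.} {\bf 13}.
\item Zeng, L. and Zhang, H. H. (2022). Linear algorithms for robust and scalable nonparametric multiclass probability estimation. arXiv:2205.12460.
\end{description}

\end{document}
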